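# Bi-Lipschitz WL-Equivalent Embeddings of Weighted Graphs with Polynomial Distortion in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Doubly Stochastic (DS) metric measures how far two graphs are from being equivalent under the Weisfeiler–Leman (WL) test. Sverdlov, Davidson, Dym and Amir showed that a message passing neural network (MPNN) can be bi-Lipschitz for this metric. Their theorem concerns unweighted graphs and gives no estimate of the distortion. We construct an embedding whose distortion is polynomial in the number of vertices and the feature dimension, and which an MPNN computes in polynomial time. It applies to weighted graphs, and its distortion does not depend on the number of bits in the weights. For arbitrary real weights, it gives an embedding into Hilbert space with polynomial distortion. We also show that the output dimension must grow with the number of bits. In particular, no network of finite width is bi-Lipschitz on real-weighted graphs, even with four vertices.

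## 1 Introduction

The most expressive MPNNs separate exactly the graphs that the WL test separates [17, 26]. To use such a network for retrieval or clustering, or at limited precision, one also needs its output distances to reflect the distances between the inputs. Bi-Lipschitz guarantees of this kind have been proposed as a goal for the theory of graph learning [18].

Sverdlov, Davidson, Dym and Amir [23] obtained the first such guarantee. Their FSW-GNN is bi-Lipschitz for the DS metric and for the Tree Mover's Distance [10]. For each fixed pair of edge sets, the metric and the output distance are piecewise linear in the features and have the same zeros, so their ratio is bounded. Estimating the constants is left open in [23].

There are two obstacles to a quantitative theory. First, a round of WL refinement can multiply an error by a polynomial factor, and there can be linearly many rounds. A layer-by-layer analysis therefore gives exponential bounds. Second, when edge weights vary, the DS metric is no longer piecewise linear, and it is unclear whether any bi-Lipschitz embedding exists.

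We overcome both obstacles. For graphs with $n$ vertices and $d$-dimensional features, we prove the following.

- With real weights, the DS metric embeds into Hilbert space with distortion $(nd)^{O(1)}$ (Theorem 3.2). There is a node-level counterpart (Theorem 3.4).
- On $b$-bit inputs, an MPNN with width and running time $\mathrm{poly}(n,d,b)$ achieves distortion $(nd)^{O(1)}$, independently of $b$ (Theorem 3.3).
- Distortion $D$ requires output dimension at least $b/\log_2(2D+1)$, and a polynomial dependence of $D$ on $n$ is unavoidable (Theorem 4.1).

### 1.1 Related Works

**Bi-Lipschitzness.** The closest work is [23]. Earlier, Davidson and Dym [11] introduced bi-Lipschitzness in expectation, which is the form taken by Theorem 3.2. Polynomial distortion bounds are known for sorting-based embeddings of multisets [12]. Orbit spaces of groups of isometries are studied in [3, 7], but the DS metric is not an orbit metric of that kind. Amir and Dym [2] ruled out finite-dimensional bi-Lipschitz embeddings of measures under the Wasserstein distance. Theorem 4.1 gives a quantitative analogue for graphs.

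**General embedding theorems.** Bourgain's theorem [6] embeds the finite set of $b$-bit graphs with distortion $O(bn(n+d))$. Its coordinates are distances to exponentially large sets of graphs, so it gives no efficient map. It also gives no bound as $b\to\infty$. We remove both limitations, at the price of a larger exponent of $nd$.

**The DS metric.** The link between doubly stochastic matrices and WL goes back to Tinhofer [24]; see [15] for weights. The metric was proposed in [14], studied in [4, 5], and extended to features in [23]. It has since been used to analyze neural graph matching [22].

**Techniques.** We use the stability of single-linkage clustering [8] and Rao's idea of weighting a random partition by a margin [20]. Our amplifier combines unitary developments of paths [9] with repeated squaring and sparsification [19, 21]. Simulating WL with hashed colors inside an MPNN follows [1].

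## 2 Problem Setting

**Weighted graphs.** Fix $n\ge2$ and $d\ge1$. Let $\mathcal W$ be the set of graphs $G=(A,X)$ on the vertex set $[n]$, where $A\in[-1,1]^{n\times n}$ is symmetric and $X\in[-1,1]^{n\times d}$ has rows $x_u$. Let $\mathcal W_b$ be the subset whose entries are multiples of $2^{-b}$, where $b\ge 1$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the entrywise norm, and $J$ for the all-ones matrix. Primes mark objects that belong to a second graph $G'$.

**WL and message passing.** The weighted WL test first colors each vertex by its feature. It then repeatedly refines the color of each vertex by its total edge weight into each color. Two graphs are *WL-equivalent* if their color histograms agree in every round. An MPNN updates each state $h_v$ as a function of $h_v$ and a message $\sum_uA_{vu}\phi(h_u)$, and finally applies a readout to the multiset of states.

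**The DS metric.** Associate with $G$ the tuple of symmetric matrices
$$(M_i)_i=\big(A,\ \operatorname{diag}X_{\cdot1},\dots,\operatorname{diag}X_{\cdot d},\ J\big).$$
For two graphs and a matrix $Z$, put $\operatorname{cost}(Z)=\sum_i\|M_iZ-ZM_i'\|_1$. The two graphs may coincide, and will be clear from the context. The DS metric is
$$\rho(G,G')=\min_S\operatorname{cost}(S)=\min_S\ \|AS-SA'\|_1+\sum_{u,v}S_{uv}\|x_u-x'_v\|_1,$$
where $S$ ranges over doubly stochastic matrices. Up to a normalizing factor, this is the formula of [23] for graphs of equal size. It vanishes exactly on WL-equivalent pairs (Appendix A.1).

**Bi-Lipschitzness.** A map $E$ has *distortion* at most $D$ if, for some $a>0$ and all $G,G'$,
$$a\,\rho(G,G')\le\|E(G)-E(G')\|\le Da\,\rho(G,G').$$
Such a map separates exactly the graphs that WL separates.

## 3 Main Contributions

We describe the ingredients of the embedding, and then state its guarantees.

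**The vertex ultrametric.** We first measure how expensive it is to mix two vertices of one graph. Let $c_G(u,v)$ be the least cost, from $G$ to itself, of a symmetric doubly stochastic matrix $T$ such that
$$1_C^\top T\,1_{C^c}\ge\frac1{2n}\qquad\text{whenever }u\in C,\ v\notin C. \tag{1}$$
The matrix $J/n$ is feasible. By the max-flow min-cut theorem, this is a linear program of polynomial size. Define the ultra-pseudometric
$$\lambda(u,v)=\min_{u=w_0,\dots,w_k=v}\ \max_i\ c_G(w_{i-1},w_i).$$
All diameters refer to $\lambda$. The classes of the equivalence relation $\lambda\le t$ are called *$t$-clusters*.

**Labellings.** A labelling $p:[n]\to[n]$ has classes $V_i=p^{-1}(i)$. Let $\Phi$ be the matrix with columns $1_{V_i}$. A labelling is *$t$-stable* if it is constant on $t$-clusters.

Let $f_i(u)$ be the least $s\ge0$ such that $V_i$ can be reached from $u$ by steps that either preserve the label or have $\lambda$-length at most $s$. Put $f_i=0$ if $V_i$ is empty. Then
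$$|f_i(u)-f_i(v)|\le\lambda(u,v).$$
The *augmented tuple* of $(G,p)$ is the tuple of $G$ together with $\operatorname{diag}f_1,\dots,\operatorname{diag}f_n$. We write $\operatorname{cost}^+$ for the corresponding cost.

**The amplifier.** The next lemma turns discrepancies of size $2^{-j}$ into discrepancies of size one, using bounded matrices. The constants in its inequality do not depend on $j$.

**Lemma 3.1.** (Proof in Appendix A.3) *Let $k,j\ge1$ and $r=2^{-j}$. Consider $k$-tuples $\mathbf M$ of real symmetric $n\times n$ matrices, each of operator norm at most $1/k$. There are $m=\mathrm{poly}(n,k,j)$ maps $\mathbf M\mapsto Y_a(\mathbf M)\in\mathbb R^{n\times n}$, with $\|Y_a\|_{\rm op}\le1$ and $Y_a^\top=\pm Y_a$, such that for all $\mathbf M,\mathbf M',Z$,*
$$\frac16\min_{Z_*}\Big(\|Z-Z_*\|^2+\frac{|\partial Z_*|^2}{r^2}\Big)\le\frac1m\sum_a\|Y_a(\mathbf M)Z-ZY_a(\mathbf M')\|^2\le\frac{|\partial Z|^2}{r^2},$$
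*where $|\partial Z|^2=\sum_i\|M_iZ-ZM_i'\|^2$. The maps are specified by polynomially many random signs, which succeed with probability at least $1-r/20$. They can be evaluated in time polynomial in $n,k,j$ and the number of bits requested.*

A *scale* is a number $r=2^{-j}$ with $j\ge1$. Fix a successful amplifier at each scale. For a labelled graph, $Y_a$ denotes its output on the augmented tuple, divided by a fixed power of $nd$ to meet the norm condition.

**The embedding.** Let $K=(nd)^{C_0}$, where $C_0$ is a sufficiently large absolute integer. At each scale $r$, run the following refinement. The same random choices are used for all graphs.

1. Draw $t$ uniformly from $[r/K^6,2r/K^6]$. Let $Q$ be the projection that averages over $t$-clusters. Set $p\equiv1$.
2. Repeat $K^7$ times. Draw $a\in[m]$, $i\in[n]$ and $\theta\in[-n,n]$ uniformly and independently. Using the current labelling, compute
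$$y=QY_a1_{V_i}.$$
Replace $p(u)$ by the lexicographic rank of $(p(u),\mathbf 1[y_u>\theta])$ among the distinct pairs that occur.

Every labelling produced is $t$-stable. Let the *margin* $\mu$ be the minimum of $1$, all numbers $|\lambda(u,v)-t|/r$, and all numbers $|y_u-\theta|$ encountered. For the final labelling, put
$$\Psi=\Big(1,\ (|V_i|)_i,\ m^{-1/2}(\Phi^\top Y_a\Phi)_a\Big).$$

Let $\psi$ equal $1$ on $[K^{-7},K]$, vanish outside $[K^{-7}/2,2K]$, and interpolate linearly in between. Put $\chi=\max_{u,v}\psi(\lambda(u,v)/r)$ and
$$F_r(G)=r\,\chi\,\mu\,\Psi .$$
Finally, let $F_0(G)=(1^\top A1,\,1^\top X)$. Writing $\omega$ for the random choices at all scales, define
$$E_\omega(G)=\big(F_0(G),F_{1/2}(G),F_{1/4}(G),\dots\big).$$
For each graph, $\chi\ne0$ at only $O(n^2\log K)$ scales.

**Theorem 3.2.** (Proof in Appendix A.6) *There is an absolute constant $\kappa$ such that, for all $G,G'\in\mathcal W$,*
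$$(nd)^{-\kappa}\rho(G,G')\le\big(\mathbb E_\omega\|E_\omega(G)-E_\omega(G')\|^2\big)^{1/2}\le(nd)^{\kappa}\rho(G,G').$$
*Thus $(\mathcal W,\rho)$ embeds into a Hilbert space with distortion $(nd)^{2\kappa}$.*

**Theorem 3.3.** (Proof in Appendix A.7) *Given $n,d,b$, a randomized algorithm constructs an MPNN with $n$ iterations in time $\mathrm{poly}(n,d,b)$. The states and output of this MPNN have $\mathrm{poly}(n,d,b)$ bits, and it runs in time $\mathrm{poly}(n,d,b)$. With probability at least $9/10$, its distortion on all of $\mathcal W_b$ is $(nd)^{O(1)}$.*

Both theorems extend to graphs with at most $N$ vertices under the metric of [23]. Graphs of different sizes are at distance between $1$ and $(Nd)^{O(1)}$, and the embeddings have norm $(Nd)^{O(1)}$. It therefore suffices to use a separate block of coordinates for each size and to append the size.

**Why errors do not accumulate.** Suppose that $S$ has cost $\delta$ and that the refinements of the two graphs have agreed so far. Since the labels are constant on $t$-clusters, $S$ moves only $(nd)^{O(1)}\delta/t$ mass between different labels. This bound holds however many rounds have been performed.

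The main difficulty is to show that this restricted refinement makes progress. If it stalls, Lemma 3.1 supplies a cheap matrix that mixes each class, but that matrix may have negative entries. The features $f_i$ force those entries to be small compared with the available positive paths. Lemma A.1 then removes them at polynomial cost, so the classes already have small diameter. The same argument, applied to two graphs, converts close outputs into a cheap doubly stochastic matrix.

**Node features.** For a vertex $u$ of $G$ and a vertex $v'$ of $G'$, define
$$\rho(u,v')=\inf\{\operatorname{cost}(S)/S_{uv'}:\ S\text{ doubly stochastic},\ S_{uv'}>0\}.$$
This is the price per unit mass of matching $u$ to $v'$. Let $h_\omega(u)$ consist of $E_\omega(G)$ and, at each scale, the vector $r\chi\mu\,e_{p(u)}\in\mathbb R^n$.

**Theorem 3.4.** (Proof in Appendix A.6) *The quantities $\rho(u,v')$ and $(\mathbb E_\omega\|h_\omega(u)-h_\omega(v')\|^2)^{1/2}$ agree up to a factor $(nd)^{O(1)}$.*

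## 4 Precision, Width, and Bi-Lipschitz MPNN

In Theorem 3.3 the width grows with $b$ and the distortion grows with $n$. Both kinds of growth are necessary.

**Theorem 4.1.** (Proof in Appendix A.8) *Suppose that $E:\mathcal W_b\to\mathbb R^q$ has distortion $D$.*

1. *If $n\ge4$, then $q\ge b/\log_2(2D+1)$. Hence no map from $\mathcal W$ to a finite-dimensional Euclidean space is bi-Lipschitz.*
2. *If $2^b\ge2n$, then $D\ge\sqrt n$.*

FSW-GNN accepts edge weights. Part 1 shows that its DS guarantee cannot extend to them: at any fixed width, the distortion of any architecture is exponential in $b$.

Polynomial running time also makes the standard application to retrieval [7] available. For $L$ points in $\mathbb R^q$, a $2$-approximate nearest neighbor can be found with high probability in time $\mathrm{poly}(q,\log L)$, after polynomial preprocessing [16]. Composing with Theorem 3.3 gives $(nd)^{O(1)}$-approximate nearest neighbor search under the DS metric, with query time $\mathrm{poly}(n,d,b,\log L)$.

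## 5 Conclusion

The DS metric admits efficiently computable WL-equivalent embeddings with polynomial distortion. Increasing the precision of the weights forces the width to grow, but leaves the distortion bounded.

The exponents are large and have not been optimized, and most of the computation takes place in the readout. Our results do not estimate the constants of FSW-GNN itself, and do not treat the Tree Mover's Distance. It remains open whether a small trainable architecture can achieve a comparable guarantee.

## A Proofs

We write $x\lesssim y$ if $x\le(nd)^Cy$, where the absolute constant $C$ does not depend on $C_0$. Thus $K$ can be taken larger than any of the finitely many factors hidden in $\lesssim$. We write $x\lesssim_Ky$ if $x\le K^Cy$. Note that $\rho,\lambda,\|\Psi\|\lesssim1$.

For an expression involving $Y=Y_a$, the notation $\|\cdot\|_{\rm av}$ means the root mean square of its norm over $a$. Commutators are written $[U,V]=UV-VU$.

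### A.1 Costs and Laplacians

Transposition preserves cost, with the two graphs interchanged. Multiplication by a doubly stochastic matrix contracts $\|\cdot\|_1$, so cost is subadditive under products of doubly stochastic matrices.

For completeness, we recall why $\rho$ detects WL-equivalence. A doubly stochastic $S$ of cost zero is supported on pairs with equal features. Suppose it is supported on pairs of equal color, and let $C,C'$ be the classes of one color. Then $y=A1_C$ and $y'=A'1_{C'}$ satisfy $y=Sy'$ and $y'=S^\top y$. Hence $\sum S_{uv}(y_u-y'_v)^2=0$. By induction, $S$ preserves colors in every round, so the histograms agree. Conversely, for equivalent graphs, matching the stable color classes uniformly has cost zero.

Since $J$ belongs to each tuple, every row sum of a matrix $Z$ is within $\operatorname{cost}(Z)$ of every column sum. Consequently,
$$\operatorname{cost}(\operatorname{diag}Z1)+\operatorname{cost}(\operatorname{diag}Z^\top1)\lesssim\operatorname{cost}(Z), \tag{2}$$
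where the two costs on the left are taken within $G$ and $G'$, respectively. Also,
$$\rho(G,G')\lesssim\operatorname{cost}(Z)/\|Z\|_1\qquad\text{if }Z\ge0,\ Z\ne0. \tag{3}$$
To see this, normalize $\|Z\|_1=n$ and put $\gamma=\operatorname{cost}(Z)$. All row and column sums of $Z/(1+\gamma)$ are at most one. Adding a nonnegative matrix completes it to a doubly stochastic $S$ with $\|S-Z\|_1\le2n\gamma$.

For a symmetric matrix $W$ on $N\le2n$ vertices, let $L_W=\operatorname{diag}(W1)-W$. Diagonal entries of $W$ play no role. If $W\ge0$, let $\beta_W(u,v)$ be the maximum, over paths from $u$ to $v\ne u$, of the smallest weight on the path.

If $g_u>g_v$, summing $L_Wg$ over $\{w:g_w\ge g_u\}$ gives $W_{uv}(g_u-g_v)\le\frac12\|L_Wg\|_1$. Summing along a path yields
$$\beta_W(u,v)\,|g_u-g_v|\le\tfrac N2\|L_Wg\|_1. \tag{4}$$

For $s>0$, the resolvent $R_s=(I+L_W/s)^{-1}$ is doubly stochastic and positive definite. Hence $R_s\succeq J/N$, and its diagonal entries are at least $1/N$. Applying (4) to $g=R_se_v$, for which $\|L_Wg\|_1\le2s$, gives
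$$(R_s)_{uv}\ge\frac1{2N}\qquad\text{if }s\le\frac{\beta_W(u,v)}{2N^2}. \tag{5}$$
Finally, $[M,R_s]=-R_s[M,L_W]R_s/s$, so $\operatorname{cost}(R_s)\le\operatorname{cost}(L_W)/s$.

**Lemma A.1** (Removing negative weights). *Fix any tuple of $N\times N$ matrices to define the cost, and let $\eta_0=1/(40N^9)$. Let $W\ge0$ and $B$ be symmetric, with $|B_{uv}|\le\eta_0\beta_W(u,v)$ for $u\ne v$. Then there is a symmetric $\widetilde W$ such that*
$$\widetilde W_{uv}\ge\beta_W(u,v)\quad(u\ne v),\qquad\operatorname{cost}(L_{\widetilde W})\lesssim\operatorname{cost}(L_{W+B}).$$

*Proof.* Cauchy–Schwarz along a path gives $\beta_W(u,v)(g_u-g_v)^2\le Ng^\top L_Wg$. Hence $-\varepsilon L_W\preceq L_B\preceq\varepsilon L_W$, where $\varepsilon=\eta_0N^3$. It follows that $\widetilde R_s=(I+L_{W+B}/s)^{-1}$ is a contraction. Writing
$$\widetilde R_s=R_s^{1/2}\big(I+R_s^{1/2}L_BR_s^{1/2}/s\big)^{-1}R_s^{1/2}$$
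shows that $\|\widetilde R_s-R_s\|_{\rm op}\le2\varepsilon$.

Fix $u\ne v$ and put $\beta=\beta_W(u,v)$. Let $C$ be the component of $u$ formed by edges of weight greater than $\beta$. Then $v\notin C$. Across this cut, the entries of $W$ are at most $\beta$, and those of $B$ are at most $\eta_0\beta$ in absolute value. For $\Pi=\operatorname{diag}1_C$,
$$s[\Pi,\widetilde R_s-R_s]=R_s[\Pi,L_W]R_s-\widetilde R_s[\Pi,L_W]\widetilde R_s-\widetilde R_s[\Pi,L_B]\widetilde R_s.$$
The right side has operator norm at most $5\varepsilon N\beta$. Thus $s|(\widetilde R_s-R_s)_{uv}|\le5\varepsilon N\beta$ for every $s$.

Let $\Sigma$ be the set of positive values of $\beta_W/(2N^2)$, and put $\widetilde W=8N^3\sum_{s\in\Sigma}s\widetilde R_s$. Since $|\Sigma|\le N^2$ and $R_s\ge0$, (5) gives
$$\widetilde W_{uv}\ge8N^3\Big(\frac\beta{4N^3}-5\varepsilon N^3\beta\Big)=\beta.$$
Finally, $L_{\widetilde W}=8N^3\sum_ss(I-\widetilde R_s)$ and $s[M,\widetilde R_s]=-\widetilde R_s[M,L_{W+B}]\widetilde R_s$. This proves the cost bound. ∎

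### A.2 The vertex ultrametric

Given a doubly stochastic $S$ between $G$ and $G'$, write $u\sim u'$ if $S_{uu'}\ge1/n$, and call these vertices *partners*. Every vertex of either graph has a partner.

**Lemma A.2.** *Let $\delta=\operatorname{cost}(S)$.*

*(a) For every symmetric $W\ge0$ on $G$, we have $\beta_W(u,v)\lambda(u,v)\lesssim\operatorname{cost}(L_W)$.*

*(b) For every $\sigma>0$ there is a symmetric $W\ge0$ with $\operatorname{cost}(L_W)\lesssim\sigma$ and $\beta_W(u,v)\ge\min(1,\sigma/\lambda(u,v))$ for all $u\neq v$.*

*(c) If $u\sim u'$ and $v\sim v'$, then $|\lambda(u,v)-\lambda'(u',v')|\le2\delta$.*

*(d) If $v\sim v'$, then $S_{uv'}\lambda(u,v)\lesssim\delta$ for every $u$.*

*Proof.* (a) If $\beta_W(u,v)>0$, then by (5) the resolvent with $s=\beta_W(u,v)/(2n^2)$ satisfies (1).

(b) Let $T^{uv}$ attain $c_G(u,v)$. Every cut separating $u$ from $v$ contains an entry of $T^{uv}$ that is at least $1/(2n^3)$. So these entries connect $u$ to $v$. Take
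$$W=2n^3\sum_{u\ne v}\min\big(1,\sigma/c_G(u,v)\big)\,T^{uv},$$
and concatenate paths along a chain attaining $\lambda(u,v)$.

(c) Let $T$ attain $c_G(u,v)$. The matrix $S^\top TS$ has cost at most $c_G(u,v)+2\delta$. We claim that it satisfies (1) for $u',v'$.

Let $u'\in C$ and $v'\notin C$, and put $y=S1_C\in[0,1]^n$. Then $y_u\ge1/n$ and $1-y_v\ge1/n$. The value of the cut is $g(y)=y^\top T(1-y)$. Suppose $g(y)<1/(2n)$. The inequalities
$$g(y)\ge y_u\big(1-(Ty)_u\big),\qquad g(y)\ge(1-y_v)(Ty)_v$$
give $(Ty)_u>1/2>(Ty)_v$. In particular, $u\ne v$.

Since $\partial g/\partial y_w=1-2(Ty)_w$, raising $y_u$ to $1$ does not increase $g$. The second inequality still gives $(Ty)_v<1/2$, so lowering $y_v$ to $0$ does not increase $g$ either. Since $g$ is concave in each coordinate, the remaining coordinates can be rounded to $0$ or $1$ without increasing it. The resulting cut contradicts (1) for $T$.

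Thus $c_{G'}(u',v')\le c_G(u,v)+2\delta$. Choosing partners along a chain gives the same inequality for $\lambda$. The reverse inequality is symmetric.

(d) Apply (a) to $W=SS^\top$. Here $\operatorname{cost}(L_W)\le2\delta$ and $W_{uv}\ge S_{uv'}/n$. ∎

### A.3 The amplifier

*Proof of Lemma 3.1.* The construction respects direct sums. We analyze it for Hermitian matrices of size $N=2n$, and at the end apply it to $\mathbf M\oplus\mathbf M'$. Put
$$\varepsilon=\frac1{8j},\qquad q=64Nj,\qquad h=\frac2{\sqrt q},\qquad\varphi(x)=\frac x{1+x}.$$
The function $\varphi$ is operator monotone on $[0,\infty)$.

**One level.** Let $(M_i)$ be a Hermitian tuple with $\sum\|M_i\|_{\rm op}^2\le2$. Define a self-adjoint operator $\mathcal L$ on matrices by
$$\langle Z,\mathcal LZ\rangle=\sum_i\|[M_i,Z]\|^2 .$$
Then $0\preceq\mathcal L\preceq8$. Let $H=\sum\pm M_i$ with independent uniform signs, and let $V=e^{\mathrm ihH}$. Let $U$ be a product of $q$ independent copies of $V$, and draw $m\ge k$ independent copies $U_a$ of $U$. The next tuple consists of the matrices
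$$\frac{U_a+U_a^*}{2\sqrt m},\qquad\frac{U_a-U_a^*}{2\mathrm i\sqrt m}. \tag{6}$$
It satisfies the same norm condition, and its quadratic form is $\frac1m\sum_a\|[U_a,Z]\|^2$. Apply this step $j$ times, obtaining operators $\mathcal L_0,\dots,\mathcal L_j$.

**The expectation.** Since $H$ and $-H$ have the same law, $\mathcal GZ=Z-\mathbb E\,VZV^*$ is self-adjoint, and $\mathbb E\|[V,Z]\|^2=2\langle Z,\mathcal GZ\rangle$. Diagonalizing $H$ and using $x^2-x^4/12\le|e^{\mathrm ix}-1|^2\le x^2$, we get
$$h^2\|[H,Z]\|^2\big(1-h^2\|H\|^2/3\big)\le\|[V,Z]\|^2\le h^2\|[H,Z]\|^2.$$
Random sign sums in a Hilbert space satisfy $\mathbb E\|\sum\pm z_i\|^4\le3(\sum\|z_i\|^2)^2$. By Cauchy–Schwarz,
$$\mathbb E\,\|H\|^2\|[H,Z]\|^2\le6N\langle Z,\mathcal LZ\rangle.$$
As $2Nh^2=\varepsilon$, this gives $2(1-\varepsilon)\mathcal L\preceq q\mathcal G\preceq2\mathcal L$. In particular, $0\preceq\mathcal G\preceq I$.

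The expected operator at the next level is $\mathcal E=2(I-(I-\mathcal G)^q)$. Since $\varphi(qx)\le1-(1-x)^q\le qx$ on $[0,1]$,
$$\mathcal L/5\ \preceq\ 4(1-\varepsilon)\mathcal L(I+2\mathcal L)^{-1}\ \preceq\ \mathcal E\ \preceq\ 4\mathcal L. \tag{7}$$

**Iteration.** Suppose that at every level, for every initial tuple,
$$(1-\varepsilon)\mathcal E_\ell\preceq\mathcal L_{\ell+1}\preceq(1+\varepsilon)\mathcal E_\ell. \tag{8}$$
Let $\alpha=4(1-\varepsilon)^2\ge3$. The operator monotone function $g(x)=\alpha x/(1+2x)$ satisfies $g(\varphi(y))=\alpha y/(1+3y)\ge\varphi(\alpha y)$. By induction,
$$\varphi(\alpha^\ell\mathcal L_0)\preceq\mathcal L_\ell\preceq4^\ell(1+\varepsilon)^\ell\mathcal L_0. \tag{9}$$
At the last level, this implies
$$\tfrac34\varphi(r^{-2}\mathcal L_0)\preceq\mathcal L_j\preceq2r^{-2}\mathcal L_0. \tag{10}$$

**Uniform sampling.** We prove (8) at level $\ell$, conditional on success at the earlier levels. First fix the initial tuple and $Z$. We have $\|[U,Z]\|\le h\sum_{i\le q}\|[H_i,Z]\|$. By the Khintchine inequality, each summand $\|[H_i,Z]\|$ has sub-Gaussian norm $O(\langle Z,\mathcal L_\ell Z\rangle^{1/2})$. So $\|[U,Z]\|^2$ has sub-exponential norm $O(q)\langle Z,\mathcal L_\ell Z\rangle$.

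By (7) and Bernstein's inequality [25], the average of $m$ copies has relative error at most $\varepsilon/2$, except with probability $2\exp(-cm\varepsilon^2/q^2)$.

If $Z$ commutes with the initial tuple, it commutes with all later ones, and there is nothing to prove. Otherwise normalize $\langle Z,\mathcal L_0Z\rangle=1$. By (7) and (9), $\langle Z,\mathcal E_\ell Z\rangle\ge1/45$. The initial data $(M_i,[M_i,Z])_i$ range over a subset $\mathcal X$ of a ball of radius $\sqrt{2N+1}$ in real dimension $3kN^2$.

The product rule and the identity
$$[e^{\mathrm iH},Z]=\mathrm i\int_0^1e^{\mathrm isH}[H,Z]e^{\mathrm i(1-s)H}\,ds$$
express the commutators at one level linearly in those at the previous level. For every choice of signs, this linear map has norm $(mq)^{O(1)}$. Both this map and the new tuple are $(mq)^{O(1)}$-Lipschitz in the previous tuple. Therefore $\langle Z,\mathcal L_{\ell+1}Z\rangle$ and $\langle Z,\mathcal E_\ell Z\rangle$ are $\Lambda$-Lipschitz functions on $\mathcal X$, with $\Lambda=(mq)^{O(j)}$.

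Take a net in $\mathcal X$ of mesh $\varepsilon/(500\Lambda)$ and size $(mq)^{O(jkN^2)}$. Relative error $\varepsilon/2$ on the net implies relative error $\varepsilon$ on $\mathcal X$. For a suitable $m=\mathrm{poly}(N,k,j)$, a union bound proves (8) at all levels with probability at least $1-r/20$.

**The output.** Multiply the final matrices (6) by $\sqrt m$, and take their entrywise real and imaginary parts. These are $4m$ real contractions $Y_a$, each symmetric or antisymmetric. For real $Z$, the average of $\|[Y_a,Z]\|^2$ is $\frac14\langle Z,\mathcal L_jZ\rangle$.

For the tuple $\mathbf M\oplus\mathbf M'$, the operator $\mathcal L_0$ preserves real matrices supported on the upper right block. On this space,
$$\langle Z,\varphi(r^{-2}\mathcal L_0)Z\rangle=\min_{Z_*}\big(\|Z-Z_*\|^2+r^{-2}|\partial Z_*|^2\big).$$
So (10) gives the stated inequalities, after renaming $4m$ as $m$. Each level is $(mq)^{O(1)}$-Lipschitz on Hermitian tuples, so $O(j\log(mq))$ extra bits of working precision suffice for evaluation. ∎

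### A.4 Labelled graphs

Fix a scale $r$ and a threshold $0<t\le r$. Let $P$ be the projection that averages over the classes of $p$.

Given $S$, two labellings are *matched* if partners have equal labels. Two sets $C,C'$ are *matched* if $C$ is a union of $t$-clusters and $u\in C\iff u'\in C'$ for all partners $u\sim u'$.

**Lemma A.3** (Transport). *Let $S$ have cost $\delta$, and let $p,p'$ be matched labellings. For matched pairs of sets $C,C'$ and $D,D'$,*
$$\big||C|-|C'|\big|+\big\|1_C^\top Y1_D-1_{C'}^\top Y'1_{D'}\big\|_{\rm av}\lesssim\delta/t.$$

*Proof.* Let $v\sim v'$. Transferring chains to partners and using Lemma A.2(c) gives $|f_i(v)-f'_i(v')|\le2\delta$. By Lemma A.2(d),
$$S_{uv'}|f_i(u)-f'_i(v')|\le S_{uv'}\lambda(u,v)+2\delta\lesssim\delta.$$
Hence $\operatorname{cost}^+(S)\lesssim\delta$, and Lemma 3.1 gives $\|YS-SY'\|_{\rm av}\lesssim\delta/r$.

If exactly one of $u\in C$ and $v'\in C'$ holds, then $\lambda(u,v)>t$, so $S_{uv'}\lesssim\delta/t$. Therefore
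$$\|S1_{C'}-1_C\|+\|S^\top1_C-1_{C'}\|\lesssim\delta/t,$$
and likewise for $D$. This bounds the difference of sizes. The other difference equals
$$1_C^\top Y(1_D-S1_{D'})+1_C^\top(YS-SY')1_{D'}+(S^\top1_C-1_{C'})^\top Y'1_{D'},$$
and each term has been bounded. ∎

**Lemma A.4** (Smoothing). *Let $p$ be $t$-stable. Let $\Pi$ average over a partition into sets of diameter at most $\sigma$, where $\sigma>0$.*

*(a) We have $\|(I-\Pi)Y\Phi\|_{\rm av}\lesssim\sigma/t$.*

*(b) There is a symmetric doubly stochastic $T$, with diagonal entries at least $1/n$, such that*
$$\|[Y,T]\|_{\rm av}+\|(I-\Pi)T\|\lesssim\sqrt{\sigma/r}.$$

*Proof.* Let $L=L_W$ come from Lemma A.2(b). By (4), $\|(I-\Pi)g\|\lesssim\|Lg\|$ for every $g$. By Lemma A.2(a), $W_{uv}\lambda(u,v)\lesssim\sigma$. This gives $\|L\Phi\|\lesssim\sigma/t$ and $\operatorname{cost}^+(L)\lesssim\sigma$. The latter implies $\|[Y,L]\|_{\rm av}\lesssim\sigma/r$.

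Part (a) follows from $LY\Phi=[L,Y]\Phi+YL\Phi$. For (b), put $s=\sqrt{\sigma/r}$ and $T=(I+L/s)^{-1}$. Then use $LT=s(I-T)$ and $[Y,T]=-T[Y,L]T/s$. ∎

**Lemma A.5** (Recovering a coupling). *There is $\eta_1=(nd)^{-O(1)}$ with the following property. Let $p,p'$ use the same set of labels. Let $Z_0\ge0$ satisfy $(Z_0)_{uv}\ge n^{-3}$ whenever $p(u)=p'(v)$. Suppose*
$$\|YZ_0-Z_0Y'\|_{\rm av}\le\eta,\qquad0<\eta\le\eta_1.$$
*Then $\rho(G,G')\lesssim\eta r$. If $(G,p)=(G',p')$, then every class has diameter $\lesssim\eta r$.*

*Proof.* By Lemma 3.1, there are a real matrix $Z$ and a number $0<\xi\lesssim\eta$ such that
$$\|Z-Z_0\|\le\xi,\qquad\operatorname{cost}^+(Z)\le\xi r.$$
Take $\eta_0$ from Lemma A.1 with $N=2n$, and choose $\eta_1$ so that $\xi\le\eta_0/(2n^3)$. Then $Z_{uv}\ge1/(2n^3)$ on pairs with equal labels.

Write $Z=Z^+-Z^-$ for the positive and negative parts. If $i=p'(v)$, then $f_i'(v)=0$, so $|Z_{uv}|f_i(u)\le\xi r$. Hence
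$$Z^-_{uv}\le\min\big(\xi,\ \xi r/f_i(u)\big). \tag{11}$$

Let $W_0$ come from Lemma A.2(b) with $\sigma=\xi r/\eta_0$. On the disjoint union of the vertex sets, with the direct sum of the two unaugmented tuples, put
$$W=\begin{pmatrix}W_0&Z^+\\(Z^+)^\top&0\end{pmatrix},\qquad B=-\begin{pmatrix}0&Z^-\\(Z^-)^\top&0\end{pmatrix}.$$

Consider a chain from $u$ to $V_i$ attaining $f_i(u)$. A step that preserves the label can be routed through a vertex of $G'$ with that label. Every other step can be routed in $W_0$. A final edge joins $V_i$ to $v$. Thus
$$\beta_W(u,v)\ge\min\big(1/(2n^3),\ \sigma/f_i(u)\big).$$
Together with (11), this verifies the hypothesis of Lemma A.1. By (2), $\operatorname{cost}(L_{W+B})\lesssim\eta r$.

Let $\widetilde Z$ be the upper right block of the resulting $\widetilde W$. It is nonnegative, its entries on pairs with equal labels are at least $1/(2n^3)$, and $\operatorname{cost}(\widetilde Z)\le\operatorname{cost}(L_{\widetilde W})\lesssim\eta r$. The first conclusion follows from (3). For the second, apply (2) and Lemma A.2(a) to $\widetilde Z+\widetilde Z^\top$. ∎

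**Lemma A.6** (Separation). *There is $\eta_2=(nd)^{-O(1)}$ with the following property. Let $p,p'$ be $t$-stable, with all classes of diameter at most $\sigma$, where $\sigma>0$. If*
$$\eta:=\|\Psi-\Psi'\|+\min\big(\sigma/t,\sqrt{\sigma/r}\big)\le\eta_2,$$
*then $\rho(G,G')\lesssim\eta r$.*

*Proof.* Taking $\eta_2<1$ ensures that $|V_i|=|V_i'|$ for all $i$. Let $D^\dagger$ be the pseudoinverse of $\operatorname{diag}(|V_i|)$, and put $Z=\Phi D^\dagger\Phi'^\top$. Since $P=\Phi D^\dagger\Phi^\top$,
$$YZ-ZY'=\Phi D^\dagger\big(\Phi^\top Y\Phi-\Phi'^\top Y'\Phi'\big)D^\dagger\Phi'^\top+(I-P)YZ-ZY'(I-P').$$
The first term has $\|\cdot\|_{\rm av}\lesssim\|\Psi-\Psi'\|$. By Lemma A.4(a) and $Y'^\top=\pm Y'$, the other two have $\|\cdot\|_{\rm av}\lesssim\sigma/t$.

Alternatively, take $T,T'$ from Lemma A.4(b), with $\Pi=P$ and $\Pi=P'$. Multiplying the identity by $T$ on the left and $T'$ on the right gives
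$$\|Y(TZT')-(TZT')Y'\|_{\rm av}\lesssim\|\Psi-\Psi'\|+\sqrt{\sigma/r}.$$
Both $Z$ and $TZT'$ are nonnegative, with entries at least $n^{-3}$ on pairs with equal labels. Apply Lemma A.5 to whichever gives the smaller bound. ∎

### A.5 Refinement at one scale

**Lemma A.7.** *For every graph and scale, with probability at least $7/8$, the final classes have diameter at most $r/K^2$ and $\mu\ge K^{-8}$.*

*Proof.* Consider a round that starts with a class of diameter greater than $r/K^2$. Put $\gamma=\|(Q-P)YP\|_{\rm av}$. We claim that $\gamma>K^{-3}$.

Suppose not. Take $T$ from Lemma A.4(b) with $\Pi=Q$ and $\sigma=t$. Each of the following approximations has error $\lesssim K^{-3}$ in $\|\cdot\|_{\rm av}$:
$$YTPT\approx TYPT\approx TQYPT\approx TPYPT.$$
Transposing gives $TPTY\approx TPYPT$. Lemma A.5 with $Z_0=TPT$ now shows that every class has diameter $\lesssim r/K^3$. For large $C_0$, this is a contradiction.

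Let $o$ be the largest difference between two entries of $y=QY_a1_{V_i}$ within one class. Since $|y_u|\le n$ and $PQ=P$,
$$\|(Q-P)Y_a1_{V_i}\|^2=\|y-Py\|^2\le no^2\le2n^2o.$$
Summing over $i$ and averaging over $a$ gives $\gamma^2\le2n^3\,\mathbb Eo$. So the threshold $\theta$ splits a class with probability at least $\mathbb Eo/(2n)\ge1/(4n^4K^6)$.

Fewer than $n$ rounds can split a class. The expected number of rounds that start with a class of diameter greater than $r/K^2$ is therefore at most $4n^5K^6$. By Markov's inequality, such a class survives all $K^7$ rounds with probability at most $1/16$.

Each threshold is independent of the numbers with which it is compared. A union bound gives $\Pr(\mu<K^{-8})\le2n^2K^{-2}+K^{-1}\le1/16$. ∎

**Lemma A.8.** *Let $S$ attain $\delta=\rho(G,G')$. Then*
$$\mathbb E\|F_r(G)-F_r(G')\|^2\lesssim_K\delta^2,$$
*and for every $\omega$ the squared difference is $\lesssim_Km\delta^2$. The same bounds hold for $r\chi\mu\,e_{p(u)}-r\chi'\mu'e_{p'(u')}$ whenever $u\sim u'$.*

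*Proof.* Say that stage $0$ *agrees* if $\lambda(u,v)\le t\iff\lambda'(u',v')\le t$ for all $u\sim u'$ and $v\sim v'$. Say that stage $\ell\ge1$ agrees if, in round $\ell$, we have $y_u>\theta\iff y'_{u'}>\theta$ for all $u\sim u'$.

As long as all stages agree, the $t$-clusters of partners are matched sets, and the labellings are matched. Indeed, every vertex has a partner, so the same pairs occur in both relabelling steps and receive the same ranks.

Put $\Delta_0=2\delta/r$. For $\ell\ge1$, put $\Delta_\ell=\max_{u\sim u'}|y_u-y'_{u'}|$ if all earlier stages agree, and $\Delta_\ell=0$ otherwise. If $C$ is the $t$-cluster of $u$, then $y_u=1_C^\top Y_a1_{V_i}/|C|$. The index $a$ is independent of the past, so Lemma A.3 gives
$$\mathbb E\Delta_\ell^2\lesssim_K(\delta/r)^2,\qquad\Delta_\ell^2\lesssim_Km(\delta/r)^2.$$
The maximum $\Delta=\max_\ell\Delta_\ell$ satisfies the same bounds, since there are $K^7$ rounds.

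If all stages agree, then $|\mu-\mu'|\le\Delta$, and Lemma A.3 gives $\|\Psi-\Psi'\|\lesssim_K\delta/r$. Otherwise, at the first disagreement the threshold lies between the two values being compared, so $\mu,\mu'\le\Delta$. In both cases,
$$\|\mu\Psi-\mu'\Psi'\|\lesssim_K\Delta,\qquad\|\mu e_{p(u)}-\mu'e_{p'(u')}\|\le2\Delta.$$
Lemma A.2(c) gives $|\chi-\chi'|\lesssim_K\delta/r$, which completes the proof. ∎

### A.6 Bi-Lipschitzness

*Proof of Theorem 3.2.* Let $S$ attain $\delta=\rho(G,G')$. Since $1^\top(M_iS-SM_i')1=1^\top M_i1-1^\top M_i'1$, we have $\|F_0(G)-F_0(G')\|\le\delta$. Only $O(n^2\log K)$ scales contribute for either graph, so Lemma A.8 gives the upper bound.

For the lower bound, assume $\delta>0$. Let $r_0$ be the largest scale not exceeding $\delta$. Then $\delta\lesssim r_0$. Put $\sigma=r_0/K^7$.

**Case 1: all values of $\lambda$ and $\lambda'$ are at most $\sigma$.** Take $L=L_W$ from Lemma A.2(b). Since $LM_i1=[L,M_i]1$, (4) shows that the entries of $M_i1$ differ from their mean by $\lesssim\sigma$. The same holds in $G'$. Hence
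$$\delta\le\operatorname{cost}(J/n)=\frac1n\sum_{i,u,v}\big|(M_i1)_u-(M_i'1)_v\big|\lesssim\sigma+\|F_0(G)-F_0(G')\|.$$
As $\sigma\le\delta/K^7$, the term $\sigma$ can be absorbed into the left side.

**Case 2: some value exceeds $\sigma$.** Let $\lambda_*$ be the smallest such value, and assume it occurs in $G$. Let $r$ be the largest scale not exceeding $\max(r_0,\lambda_*)$. Then $r\ge r_0$ and $\lambda_*/r\in[K^{-7},K]$, so $\chi=1$ at this scale.

With probability at least $3/4$, the conclusion of Lemma A.7 holds for both graphs. We work on this event.

- If $\lambda_*\le r_0$, then $r=r_0$. All class diameters are at most $r/K^2$, and $\sqrt{(r/K^2)/r}=r_0/(Kr)$.
- If $\lambda_*>r_0$, then all class diameters are at most $r/K^2<\lambda_*$. By the minimality of $\lambda_*$, they are at most $\sigma$. Also $\sigma/t\le r_0/(Kr)$.

In both situations, the minimum in Lemma A.6 can be taken to be at most $r_0/(Kr)$. If also $\|\Psi-\Psi'\|\le r_0/(Kr)$, that lemma gives $\delta\lesssim r_0/K\le\delta/K$, which is impossible for large $C_0$. Thus $r\|\Psi-\Psi'\|>r_0/K$.

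The first coordinates of $\Psi$ and $\Psi'$ equal $1$. Hence, for all $a,a'\ge0$,
$$a\|\Psi-\Psi'\|\le\|a\Psi-a'\Psi'\|+|a-a'|\,\|\Psi'\|\le(1+\|\Psi'\|)\,\|a\Psi-a'\Psi'\|.$$
Take $a=r\mu\ge rK^{-8}$ and $a'=r\chi'\mu'$. This gives $\delta\lesssim_K\|F_r(G)-F_r(G')\|$ with probability at least $3/4$. Since $K$ is a fixed power of $nd$, the theorem follows. ∎

*Proof of Theorem 3.4.* Let $S$ attain $\delta=\rho(G,G')$, and choose $v\sim v'$. We first show that
$$\delta+\lambda(u,v)\lesssim\rho(u,v')\lesssim\delta+\lambda(u,v). \tag{12}$$

For any $\sigma>\lambda(u,v)$, Lemma A.2(b) and (5) give a doubly stochastic $T$ with $T_{uv}\ge1/(2n)$ and cost $\lesssim\sigma$. Testing $TS$ proves the upper bound in (12).

Conversely, every doubly stochastic $\widetilde S$ has cost at least $\delta$. The matrix $W=\widetilde SS^\top+S\widetilde S^\top$ satisfies $W_{uv}\ge\widetilde S_{uv'}/n$ and $\operatorname{cost}(L_W)\le4\operatorname{cost}(\widetilde S)$. Lemma A.2(a) proves the lower bound.

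Let $d_h$ denote the root mean square distance between node features. Theorem 3.2 and Lemma A.8 give $\delta\lesssim_Kd_h(v,v')\lesssim_K\delta$.

Within $G$, the labels of $u$ and $v$ can differ only at scales $r<K^6\lambda(u,v)$. Summing $r^2$ over these scales gives $d_h(u,v)\lesssim_K\lambda(u,v)$. If $\lambda(u,v)>0$, take the largest scale not exceeding it. There $\chi=1$, and Lemma A.7 gives $\lambda(u,v)\lesssim_Kd_h(u,v)$.

Finally, $\delta\lesssim_Kd_h(u,v')$ because the node features contain $E_\omega$. The triangle inequality now shows that $d_h(u,v')$ and $\delta+\lambda(u,v)$ agree up to a power of $K$. Apply (12). ∎

### A.7 Implementation by an MPNN

*Proof of Theorem 3.3.* Here "polynomial" means polynomial in $n,d,b$.

**Finite width.** On $\mathcal W_b$, the values of $\rho$ and $\lambda$ are optimal values of linear programs of polynomial bit length. Their nonzero values are therefore at least $2^{-B}$ for a polynomial $B$. Only scales $r\ge2^{-B}/(2K)$ can contribute, and we discard the rest. The amplifiers for the remaining scales have polynomial size, and all succeed with probability at least $19/20$.

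For a pair with $\rho>0$, the ratio $\|E_\omega(G)-E_\omega(G')\|^2/\rho(G,G')^2$ is polynomially bounded for every $\omega$, by Lemma A.8. Its mean lies between $(nd)^{-2\kappa}$ and $(nd)^{2\kappa}$. There are $2^{O(bn(n+d))}$ pairs.

By Hoeffding's inequality, polynomially many independent samples estimate all these means within a factor of $2$, with probability at least $0.99$. Their normalized concatenation $E$ has distortion $(nd)^{O(1)}$. Lemma A.8 also shows that $E$ is exactly constant on WL classes throughout $\mathcal W$.

**Evaluation.** For a rational input, compute $\lambda$ exactly by linear programming. Use approximations with error at most $\zeta$ for $t/r$, the thresholds $\theta$, the vectors $y$, and the final amplifier outputs.

If the approximate and exact refinements make the same decisions, their outputs differ by $\lesssim\zeta$. Otherwise, at the first different decision both margins are $O(\zeta)$, and the same conclusion holds. Hence $E$ can be evaluated in time polynomial in the input length and $\log(1/\zeta)$, using only polynomially many bits of each random threshold.

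**Message passing.** Initialize $h_v$ with an injective integer code of $x_v$, and keep $x_v$ in the state. Use the messages
$$z_v=\sum_uA_{vu}\,(1,h_u,\dots,h_u^{n-1}).$$
There are at most $n$ distinct states in a graph. By the Vandermonde determinant, two of its vertices receive equal messages exactly when they have equal total weights into each state.

In each of the first $n-1$ iterations, replace $h_v$ by an injective integer code of $(h_v,z_v)$, reduced modulo a fresh random prime. A nonzero difference of codes has only polynomially many prime factors. So primes with sufficiently many bits, still polynomial, avoid all collisions in all graphs of $\mathcal W_b$ with probability at least $0.99$. The states then give the stable WL partition. In iteration $n$, retain $(x_v,h_v,z_v)$.

From the multiset of these triples, the readout recovers the class sizes and features. It recovers the total weights between classes by solving Vandermonde systems. It then builds the graph $\bar G$ with these data, with constant weights on each block and with classes ordered by $h$. This graph is WL-equivalent to $G$, so $E(\bar G)=E(G)$.

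The readout evaluates $E(\bar G)$ to within $2^{-B}(nd)^{-\kappa}/10$. WL-equivalent inputs produce the same multiset, and hence identical outputs. For all other pairs, the error changes the output distance by at most a constant factor. ∎

### A.8 Lower bounds

*Proof of Theorem 4.1.* (1) Put $\varepsilon=2^{-b}$ and $g=(1,1,-1,-1,0,\dots,0)$. For $w\in\{0,\varepsilon,\dots,1\}$, let $G_w$ have weight $w$ on the edges $12$ and $34$, weight $1-w$ on the edges $23$ and $41$, and no other edges. Its first feature column is $\varepsilon g$, and its other feature columns are zero. Note that $A_wg=(2w-1)g$.

Let $w\ne w'$. Matching the first four vertices uniformly and fixing the others has cost $4\varepsilon$.

For any doubly stochastic $S$, put $\tau=\sum S_{uv}|g_u-g_v|$. Then
$$g^\top Sg=4-\tfrac12\sum_{u,v}S_{uv}(g_u-g_v)^2\ge4-\tau.$$
Since $g^\top(A_wS-SA_{w'})g=2(w-w')\,g^\top Sg$,
$$\operatorname{cost}(S)\ge\varepsilon\tau+2\varepsilon\max(4-\tau,0)\ge4\varepsilon.$$

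So the $2^b+1$ graphs $G_w$ are equidistant. After rescaling, their images have mutual distances in $[1,D]$. The open balls of radius $1/2$ around these images are disjoint and lie in a ball of radius $D+1/2$. Comparing volumes gives $2^b\le(2D+1)^q$.

(2) For $z\in\{0,1\}^n$, take the edgeless graph whose first feature at vertex $u$ is $2^{-b}(2u-2+z_u)$ and whose other features are zero. Matching in sorted order is optimal, so the DS distance between two such graphs is $2^{-b}\|z-z'\|_1$. By Enflo's theorem [13], every Euclidean embedding of the $n$-dimensional Hamming cube has distortion at least $\sqrt n$. ∎
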